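\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbf E}

\title{\bf A Short Proof of Posterior Contraction in\\ Covariate-Assisted Network Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Node covariates can improve the estimation of a network even when most of them are irrelevant and some nodes disagree with them. Zhao and Niu (2025) quantified this gain in a contraction theorem for the fractional posterior of a latent space model with two layers of horseshoe priors. We give a short, self-contained proof of their theorem. Its main ingredient is a translation inequality for the horseshoe density, which has no tuning parameters and follows from one change of variables. The inequality moves prior mass from the origin to the truth in a single step, treating both layers, and both zero and nonzero rows, at once. Two applications of the Cauchy--Schwarz inequality then give contraction. The rate and the threshold are those of the original theorem. The failure probability improves to an exponential bound, and the covariates need only be polynomially bounded.
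\end{abstract}

\section{Introduction}

A latent space model assigns a vector to each node of a network and lets these vectors determine the edge probabilities \citep{hoff2002}. When the nodes carry covariates, these can be combined with the edges through spectral methods \citep{binkiewicz2017} or joint latent space models \citep{zhang2022,crenshaw2026}. \citet{zhao2025} proposed a Bayesian model in which the $d$-dimensional latent vectors of $n$ nodes are linear in $s_b$ out of $p$ covariates, except at $s_x$ mismatched nodes. Their main result, Theorem 3.1, states that the fractional posterior contracts in average R\'enyi divergence at the rate $(1+s_b+s_x)d\log(np)/n^2$.

Their proof, the only earlier one known to us, invokes the general theorem of \citet[Theorem 3.2 in the arXiv version]{bhattacharya2019}. To verify its hypothesis, they bound the first two moments of the log-likelihood ratio and estimate the mass that the horseshoe prior \citep{carvalho2010} puts near the truth. That estimate follows the scheme of \citet{chakraborty2020}. The global scale is confined to a carefully tuned interval. Zero rows are handled by integrating a Gaussian tail bound over the local scale, and nonzero rows by integrating the density over a ball and a second interval of scales. This is done once for the coefficients and again for the latent vectors, and the two layers are then joined by conditioning and an eigenvalue bound.

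On the prior side, we replace these four calculations by one comparison. After a linear reparametrization, the joint prior density $\pi$ of the two layers satisfies
\begin{equation}\label{eq:shift}
\pi(\bs W+\bs W^*)\ \ge\ \pi(\bs W)\prod_k\left(1+\frac{\|\bs w_k^*\|_2}{\|\bs w_k\|_2}\right)^{-(d+1)},
\end{equation}
where $\bs w_k$ and $\bs w_k^*$ are the rows of $\bs W$ and $\bs W^*$. We take a set of prior probability at least $1/2$, shrink it toward the origin, and shift it to the truth. Sparsity enters only because a zero row of $\bs W^*$ contributes a factor of one. No volume or normalizing constant is computed, and no scale is tuned to the sparsity. The idea of shifting a heavy-tailed prior is taken from \citet[proof of Theorem 2]{dalalyan2012}, who work with an explicit product of Student-type densities at a fixed scale. The fact that a small global scale has only polynomial cost is already used by \citet{chakraborty2020}. What we add is inequality~\eqref{eq:shift}, which allows the shift although the horseshoe density is unbounded and has a random scale.

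On the likelihood side, we bound the numerator of the posterior and the reciprocal of its denominator in expectation. This takes a few lines and replaces the general theorem together with the two logarithmic moment bounds. The ideas in this step are standard. The numerator is treated as in \citet{walker2001}, \citet{zhang2006} and \citet{bhattacharya2019}, and negative moments of the likelihood ratio are used for the denominator by \citet{shen2001} and \citet{zhanggao2020}.

Section~\ref{sec:model} describes the model. Section~\ref{sec:theory} states the theorem and checks that it contains the original one, and Section~\ref{sec:discussion} comments on its scope. The Appendix gives the full proof, which relies on none of the results cited above.

\medskip
\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, use a prime for transposition, and regard the rows of a matrix as column vectors. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the $\ell_1$, Euclidean and Frobenius norms. The half-Cauchy law $\mathrm{Ca}^+(0,1)$ has density $c(t)=2/\{\pi(1+t^2)\}$ on $(0,\infty)$. For $\alpha\in(0,1)$, the R\'enyi divergence between two probability mass functions is, as in \citet{bhattacharya2019},
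\[
D_\alpha(P,Q)=\frac1{\alpha-1}\log\sum_y P(y)^\alpha Q(y)^{1-\alpha}.
\]

\section{Covariate-Assisted Latent Space Model}\label{sec:model}

Let $n\ge2$, and let $\bs Z\in\mathbb R^{n\times p}$ be a fixed covariate matrix with rows $\bs z_i$. For $\beta\in\mathbb R$ and $\bs X\in\mathbb R^{n\times d}$ with rows $\bs x_i$, let $P_{\bs X,\beta}$ be the law of a network $\bs Y$ with independent entries
\[
Y_{ij}\sim\mathrm{Bernoulli}\big[1/\{1+\exp(-\beta-\bs x_i'\bs x_j)\}\big],\qquad 1\le i\le j\le n.
\]
The data follow $P^*=P_{\bs X^*,\beta^*}$, and $\E^*$ denotes expectation under $P^*$. The truth is tied to the covariates by a matrix $\bs B^*\in\mathbb R^{p\times d}$, with rows $\bs b_j^*$, such that
\begin{equation}\label{eq:truth}
\#\{j:\bs b_j^*\ne\bs 0\}\le s_b,\qquad \#\{i:\bs x_i^*\ne\bs B^{*\prime}\bs z_i\}\le s_x.
\end{equation}
The prior $\Pi$ of \citet{zhao2025} draws independent $\mathrm{Ca}^+(0,1)$ scales $\tau_b,\tau_x,\lambda_{b_j},\lambda_{x_i}$, and then draws in turn, with conditionally independent rows,
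\begin{equation}\label{eq:prior}
\bs b_j\sim\mathcal N(\bs 0,\lambda_{b_j}^2\tau_b^2\bs I_d),\quad j\in[p],\qquad
\bs x_i\sim\mathcal N(\bs B'\bs z_i,\lambda_{x_i}^2\tau_x^2\bs I_d),\quad i\in[n].
\end{equation}
The intercept $\beta$ has an independent prior. For $\alpha\in(0,1)$, the fractional posterior is
\[
\Pi_\alpha(A\mid\bs Y)=\frac{\int_A P_{\bs X,\beta}(\bs Y)^\alpha\,d\Pi}{\int P_{\bs X,\beta}(\bs Y)^\alpha\,d\Pi}.
\]

\section{Theoretical Results}\label{sec:theory}

The quantities $p,d,s_b,s_x$, the covariates, the truth and the prior on $\beta$ may all depend on $n$. For a constant $M_0>0$, put
\[
\epsilon_n=M_0\sqrt{\frac{(1+s_b+s_x)\,d\log(np)}{n^2}}.
\]

\begin{assumption}[Polynomial magnitude]\label{asm:size}
For some constant $C_0$, the dimension $d$ and the absolute values of all entries of $\bs X^*$, $\bs B^*$ and $\bs Z$ are at most $(np)^{C_0}$.
\end{assumption}

\begin{assumption}[Prior for the intercept]\label{asm:beta}
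For some constant $c_0>0$,
\[
\Pi(|\beta-\beta^*|\le\epsilon_n)\ge c_0\,e^{-n^2\epsilon_n^2}.
\]
\end{assumption}

For large $n$, both assumptions follow from the hypotheses of \citet{zhao2025}. Their Assumption 1 bounds the entries of $\bs X^*$ by a constant and those of $\bs B^*$ by a multiple of a power of $p$, and their condition $\epsilon_n\to0$ gives $d\le n^2$. Their Assumption 2 includes the inequality $\|\bs Z\tilde{\bs B}\|_F^2\le\bar c\,n\|\tilde{\bs B}\|_F^2$ for all $\tilde{\bs B}$ in a ball around zero. Taking $\tilde{\bs B}$ with a single small nonzero entry gives $|Z_{ij}|\le\sqrt{\bar c\,n}$. (The case $s_b=0$ is discussed in Section~\ref{sec:discussion}.) Their Assumption 4 is our Assumption~\ref{asm:beta} with radius $c_4\epsilon_n$. Their proof takes $c_4=1$, and any other value is absorbed on multiplying their unspecified constant $M_0$ by $\max\{1,c_4\}$. Finally, Assumption~\ref{asm:beta} remains true when $M_0$ is increased.

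\begin{theorem}[Contraction of the fractional posterior]\label{thm:main}
Suppose that the truth satisfies~\eqref{eq:truth}, the prior is~\eqref{eq:prior}, and Assumptions~\ref{asm:size} and~\ref{asm:beta} hold, with $M_0$ exceeding a constant that depends only on $C_0$. Then there is an $n_0$ such that, for all $n\ge n_0$, $\alpha\in(0,1)$, $D\ge2$ and $\eta>0$,
\begin{equation}\label{eq:main}
\Pi_\alpha\left(\frac1{n^2}D_\alpha(P_{\bs X,\beta},P^*)\ge\frac{D+3\eta}{1-\alpha}\,\epsilon_n^2\ \Big|\ \bs Y\right)\le e^{-\eta n^2\epsilon_n^2}
\end{equation}
with $P^*$-probability at least
\[
1-e^{-(D-1+\eta)n^2\epsilon_n^2/4}\ \ge\ 1-\frac{2}{(D-1+\eta)^2n^2\epsilon_n^2}.
\]
\end{theorem}

Since $n^2\epsilon_n^2\ge M_0^2\log n$, the right side of~\eqref{eq:main} tends to zero. Theorem~\ref{thm:main} therefore contains Theorem 3.1 of \citet{zhao2025}, including the case of growing $d$. It does not require their conditions $\log p=O(\log n)$ and $e^{\beta^*}\gg\epsilon_n^2$, or their lower eigenvalue bound on $\bs Z$.

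\section{Discussions}\label{sec:discussion}

Some bound on $\bs Z$ is necessary. The ball in Assumption 2 of \citet{zhao2025} has radius proportional to $s_b$, so it degenerates when $s_b=0$. They take $\bs Z$ to be normalized and, in their proof, apply the assumption with $\max\{s_b,1\}$ in place of $s_b$. We read it in the same way, because the statement is false otherwise. To see this, let $p=d=1$, $\bs X^*=\bs 0$, $\bs B^*=\bs 0$ and $\bs Z=(T,0,\dots,0)'$, and let the prior on $\beta$ be the point mass at $\beta^*=0$. Fix $n$ and let $T\to\infty$. For almost every $(\bs B,\bs X-\bs Z\bs B)$, each edge probability at the first node tends to $0$ or $1$, so $\liminf D_\alpha\ge n\log2$. On the event $Y_{11}=1$, which has probability $1/2$, the limiting likelihood is positive with positive prior probability. Dominated convergence then gives $\Pi_\alpha(D_\alpha\le n/2\mid\bs Y)\to0$, whereas $n^2\epsilon_n^2=M_0^2\log n$.

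\citet{zhao2025} go on to apply their theorem to inner products and community detection, assuming that the $\bs x_i^*$ are bounded and sum to zero. We do not revisit those applications. They require contraction under the prior conditioned on the event that all $\bs x_i$ and $\sum_i\bs x_i$ have entries bounded by large constants. Our proof covers that prior too. The set $K$ constructed below satisfies $\max_i\|\bs x_i-\bs x_i^*\|_2\le1/n$, so it lies inside the conditioning event, and conditioning can only increase its mass.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:main}}

Stack $\bs B$ and $\bs X-\bs Z\bs B$ into a matrix $\bs W$ with $m=p+n$ rows, and define $\bs W^*$ from the truth in the same way. By~\eqref{eq:truth}, $\bs W^*$ has at most $s_b+s_x$ nonzero rows. By~\eqref{eq:prior},
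\begin{equation}\label{eq:rows}
\bs w_k=\tau_k\lambda_k\bs g_k,\qquad k\in[m],
\end{equation}
where $\tau_k=\tau_b$ for $k\le p$ and $\tau_k=\tau_x$ for $k>p$, and the variables $\tau_b,\tau_x,\lambda_k\sim\mathrm{Ca}^+(0,1)$ and $\bs g_k\sim\mathcal N(\bs 0,\bs I_d)$ are independent. Set
\[
H=\max_{i,k}\big\{m,\ d,\ 1+\|\bs z_i\|_1,\ \|\bs x_i^*\|_2,\ \|\bs w_k^*\|_2\big\},\qquad N=(12H^2)^3,\qquad L=n^2\epsilon_n^2.
\]
Assumption~\ref{asm:size} gives $N\le(np)^C$ with $C$ depending only on $C_0$. Take $M_0^2\ge64C$. Since $L\to\infty$, we may choose $n_0$ so that $L\ge49$ and $c_0\ge e^{-L/8}$ for $n\ge n_0$.

\medskip
\noindent\textbf{A typical set:}
Each of the $2m+2\le3m$ variables $\tau_b,\tau_x,\lambda_k,\|\bs g_k\|_2$ is below $1/a$ with probability at most $1/a$, because the half-Cauchy and half-normal densities are at most one. Each exceeds $a$ with probability at most $d/a$, because $c(t)\le t^{-2}$ and $\E\|\bs g_k\|_2\le d$. A union bound with $a=N^{1/3}\ge12md$ gives
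\[
\Pi\big(N^{-1}\le\|\bs w_k\|_2\le N\text{ for all }k\big)\ge1-6md/a\ge1/2.
\]

\noindent\textbf{Shrinking and shifting:}
Since $c$ is decreasing, the density $N^{-2}c(t/N^2)$ of $N^2\tau_b$ and of $N^2\tau_x$ is at least $N^{-2}c(t)$. Hence the law of $N^2\bs W$ is at least $N^{-4}$ times the law of $\bs W$, and the set
\[
G=\{\bs W: N^{-3}\le\|\bs w_k\|_2\le N^{-1}\text{ for all }k\}
\]
has prior mass at least $N^{-4}/2$. Integrate the translation inequality of Lemma~\ref{lem:shift} over $G$. As $1+N^3H\le N^4$, this yields
\[
\Pi(\bs W^*+G)\ge\frac1{2N^4}\prod_{k=1}^m\big(1+N^3\|\bs w_k^*\|_2\big)^{-(d+1)}\ge N^{-8d(1+s_b+s_x)}\ge e^{-L/8}.
\]
By independence and Assumption~\ref{asm:beta}, the set $K=\{\bs W\in\bs W^*+G,\ |\beta-\beta^*|\le\epsilon_n\}$ therefore has $\Pi(K)\ge c_0e^{-L}e^{-L/8}\ge e^{-5L/4}$.

\medskip
\noindent\textbf{Passing to the posterior:}
On $K$ we have $\|\bs x_i-\bs x_i^*\|_2\le(1+\|\bs z_i\|_1)/N\le H/N$, so $|\bs x_i'\bs x_j-\bs x_i^{*\prime}\bs x_j^*|\le3H^2/N\le1/n$. The errors in the log-odds, $h_{ij}=\beta+\bs x_i'\bs x_j-\beta^*-\bs x_i^{*\prime}\bs x_j^*$, thus satisfy
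\[
\sum_{i\le j}h_{ij}^2\le\frac{n(n+1)}2\Big(\epsilon_n+\frac1n\Big)^2\le\frac34\big(\sqrt L+1\big)^2\le L.
\]
Apply Lemma~\ref{lem:posterior} with $t=(D+3\eta)L$, followed by Markov's inequality. The probability that~\eqref{eq:main} fails is at most
\[
e^{\eta L/2}\,e^{(3L/2-t)/2}=e^{-(2D-3+4\eta)L/4}\le e^{-(D-1+\eta)L/4}\le\frac{2}{(D-1+\eta)^2L}.
\]
The first inequality uses $D\ge2$, and the second uses $e^{-y}\le2/y^2$ and $L\ge16$. \qed

\subsection{Additional lemmas}

\begin{lemma}[Translation inequality for the horseshoe]\label{lem:shift}
The matrix with rows~\eqref{eq:rows} has a density $\pi$, with values in $(0,\infty]$, that satisfies~\eqref{eq:shift} for every $\bs W^*$ and every $\bs W$ without zero rows.
\end{lemma}

\begin{proof}
Given $\tau_k=\tau$, the row $\bs w_k$ has density $f_\tau(\|\bs w_k\|_2)$. For $r>0$, the substitution $\lambda=ru$ gives
\[
f_\tau(r)\ \propto\ \int_0^\infty\frac{e^{-r^2/(2\tau^2\lambda^2)}}{\lambda^d(1+\lambda^2)}\,d\lambda
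\ =\ r^{-(d+1)}\int_0^\infty\frac{e^{-1/(2\tau^2u^2)}}{u^d(r^{-2}+u^2)}\,du.
\]
The first expression shows that $f_\tau(r)$ decreases in $r$, and the second that $r^{d+1}f_\tau(r)$ increases. Hence, for $\bs w\ne\bs 0$,
\[
f_\tau(\|\bs w+\bs w^*\|_2)\ge f_\tau(\|\bs w\|_2+\|\bs w^*\|_2)\ge\left(1+\frac{\|\bs w^*\|_2}{\|\bs w\|_2}\right)^{-(d+1)}f_\tau(\|\bs w\|_2).
\]
The factor does not depend on $\tau$. Multiplying over the rows and averaging over $(\tau_b,\tau_x)$ gives~\eqref{eq:shift}.
\end{proof}

\begin{lemma}[Square-root moment of the posterior]\label{lem:posterior}
Let $\Pi$ be any prior, and let $K$ be a set of positive prior mass on which $\sum_{i\le j}h_{ij}^2\le L$. For $t>0$, put $A=\{(1-\alpha)D_\alpha(P_{\bs X,\beta},P^*)\ge t\}$. Then
\[
\Big\{\E^*\sqrt{\Pi_\alpha(A\mid\bs Y)}\Big\}^2\le\frac{e^{L/4-t}}{\Pi(K)}.
\]
\end{lemma}

\begin{proof}
Let $R=P_{\bs X,\beta}(\bs Y)/P^*(\bs Y)$. By the definition of $D_\alpha$, we have $\E^*R^\alpha\le e^{-t}$ on $A$. An edge with true probability $q$ and log-odds error $h$ contributes to $\E^*R^{-1}$ the factor
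\[
q\{q+(1-q)e^{-h}\}+(1-q)\{1-q+qe^{h}\}=1+4q(1-q)\sinh^2(h/2)\le\cosh^2(h/2)\le e^{h^2/4}.
\]
Thus $\E^*R^{-\alpha}\le(\E^*R^{-1})^\alpha\le e^{L/4}$ on $K$. The Cauchy--Schwarz inequality gives $\Pi(K)^2\le\int R^\alpha\,d\Pi\int_KR^{-\alpha}\,d\Pi$, so
\[
\Pi_\alpha(A\mid\bs Y)=\frac{\int_AR^\alpha\,d\Pi}{\int R^\alpha\,d\Pi}\le\frac1{\Pi(K)^2}\int_AR^\alpha\,d\Pi\int_KR^{-\alpha}\,d\Pi.
\]
The last two integrals have expectations at most $e^{-t}$ and $\Pi(K)e^{L/4}$. Taking square roots and applying the Cauchy--Schwarz inequality under $P^*$ completes the proof.
\end{proof}

\begin{thebibliography}{}

\bibitem[Bhattacharya et~al.(2019)]{bhattacharya2019}
Bhattacharya, A., Pati, D., and Yang, Y. (2019).
Bayesian fractional posteriors.
{\em The Annals of Statistics}, 47(1):39--66. arXiv:1611.01125.

\bibitem[Binkiewicz et~al.(2017)]{binkiewicz2017}
Binkiewicz, N., Vogelstein, J.~T., and Rohe, K. (2017).
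Covariate-assisted spectral clustering.
{\em Biometrika}, 104(2):361--377.

\bibitem[Carvalho et~al.(2010)]{carvalho2010}
Carvalho, C.~M., Polson, N.~G., and Scott, J.~G. (2010).
The horseshoe estimator for sparse signals.
{\em Biometrika}, 97(2):465--480.

\bibitem[Chakraborty et~al.(2020)]{chakraborty2020}
Chakraborty, A., Bhattacharya, A., and Mallick, B.~K. (2020).
Bayesian sparse multiple regression for simultaneous rank reduction and variable selection.
{\em Biometrika}, 107(1):205--221. arXiv:1612.00877.

\bibitem[Crenshaw et~al.(2026)]{crenshaw2026}
Crenshaw, E.~G., Zhang, Y., and Onnela, J.-P. (2026).
Covariate selection for joint latent space modeling of sparse network data.
{\em arXiv preprint arXiv:2602.04682}.

\bibitem[Dalalyan and Tsybakov(2012)]{dalalyan2012}
Dalalyan, A.~S. and Tsybakov, A.~B. (2012).
Sparse regression learning by aggregation and Langevin Monte-Carlo.
{\em Journal of Computer and System Sciences}, 78(5):1423--1443. arXiv:0903.1223.

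\bibitem[Hoff et~al.(2002)]{hoff2002}
Hoff, P.~D., Raftery, A.~E., and Handcock, M.~S. (2002).
Latent space approaches to social network analysis.
{\em Journal of the American Statistical Association}, 97(460):1090--1098.

\bibitem[Shen and Wasserman(2001)]{shen2001}
Shen, X. and Wasserman, L. (2001).
Rates of convergence of posterior distributions.
{\em The Annals of Statistics}, 29(3):687--714.

\bibitem[Walker and Hjort(2001)]{walker2001}
Walker, S. and Hjort, N.~L. (2001).
On Bayesian consistency.
{\em Journal of the Royal Statistical Society: Series B}, 63(4):811--821.

\bibitem[Zhang and Gao(2020)]{zhanggao2020}
Zhang, F. and Gao, C. (2020).
Convergence rates of variational posterior distributions.
{\em The Annals of Statistics}, 48(4):2180--2207.

\bibitem[Zhang(2006)]{zhang2006}
Zhang, T. (2006).
From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation.
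{\em The Annals of Statistics}, 34(5):2180--2210.

\bibitem[Zhang et~al.(2022)]{zhang2022}
Zhang, X., Xu, G., and Zhu, J. (2022).
Joint latent space models for network data with high-dimensional node variables.
{\em Biometrika}, 109(3):707--720.

\bibitem[Zhao and Niu(2025)]{zhao2025}
Zhao, P. and Niu, Y. (2025).
Robust high-dimensional covariate-assisted network modeling.
{\em arXiv preprint arXiv:2505.02986}, version of May 2025.

\end{thebibliography}
\end{document}
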